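# Nonparametric Mixtures: Identifiability and Bayes-Optimal Clustering via Continuous Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite mixtures in which each component is only assumed to be invariant under a compact connected group of affine maps, possibly a single circle. For given groups and smooth densities, mixtures with any number of components are identifiable if and only if no two groups preserve a common ellipsoid. If every two groups generate a translation, smoothness is unnecessary, and for generic components the groups themselves are identifiable. For clusters with one direction of skewness in dimension at least three, we remove both smoothness and genericity and describe the possible exceptions. In particular, mixtures of skew-elliptical laws with arbitrary generators, and of normal mean-variance laws with arbitrary mixing distributions of infinite support, are identifiable whenever their skewness axes do not meet. A procedure based on projected distribution functions then attains the Bayes error asymptotically, without moment or separation conditions. Under the translation condition, it estimates the symmetries at the root-$n$ rate.

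**Keywords:** Nonparametric mixture; identifiability; skew-elliptical distribution; projection averaging; Bayes error

## 1 Introduction

Model-based clustering regards the data as a sample from a mixture $P=P_1+\cdots+P_K$ and assigns each point to its most likely component. This gives clustering a clear target, the Bayes rule. The usual price is a parametric form for the components, and many families have been introduced to accommodate heavy tails and skewness.

Liu, Li and Zhang (2022) proposed the K-CDFs procedure to avoid this price. It describes a cluster by the cumulative distribution functions (CDFs) of its one-dimensional projections, needs no moments, and performs well on heavy-tailed and skewed data. However, the CDFs that it estimates belong to the cells of a partition. When populations overlap, these differ from the CDFs of the populations, and without any assumption the populations are not even defined. This raises the question of how little must be assumed for projected CDFs to determine overlapping, skewed populations and their Bayes rule.

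Symmetry is a natural candidate, but reflection symmetry is too weak. In the identity $1_{[0,3]}=1_{[0,1]}+1_{[1,3]}$, the three functions are symmetric about three different points. In this paper, we show that continuous symmetry behaves differently: an ambiguity among many components can be traced to an ambiguity between two. A component may then be an arbitrary function of as many as $p-1$ of the $p$ variables. The standard families with one skewness direction have such a symmetry when $p\ge3$, because after an affine change of coordinates they are invariant under rotations about an axis.

Our main contributions are the following:

(a) A necessary and sufficient condition is obtained for the identifiability of smooth mixtures with given continuous symmetries, together with a generic result for unknown symmetries;

(b) For one skewness direction, identifiability is proved under explicit conditions, with no smoothness or moment assumptions;

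(c) A procedure based on projected CDFs is shown to attain the Bayes error and to give a finite-sample bound on its own error.

Section 2 presents the identifiability results. Section 3 gives the clustering procedure and discusses earlier work. Examples appear in Section 4 and a short discussion in Section 5. All proofs are in the Supplementary material.

## 2 Methodology

A *symmetry group* is a nontrivial compact connected group $G$ of affine maps of $\mathbb R^p$. Its Lie algebra $\mathfrak g$ consists of divergence-free affine vector fields $(Ax+b)\cdot\nabla$. A measure or Schwartz distribution is $G$-invariant exactly when $\mathfrak g$ annihilates it. Let $\mathfrak h(G,G')$ be the Lie algebra generated by $\mathfrak g$ and $\mathfrak g'$. Mixing weights are absorbed into the components, so each $P_k$ is a nonzero finite measure.

### 2.1 Mixtures with known symmetries

For symmetry groups $G_1,\dots,G_K$, consider two conditions:

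**(E)** No two of the groups preserve a common ellipsoid.

**(T)** For all $k\ne l$, the algebra $\mathfrak h(G_k,G_l)$ contains a translation $\partial_a=a\cdot\nabla$ with $a\ne0$.

Clearly (T) implies (E). Condition (E) holds whenever no two groups have a common fixed point.

We call $f$ *regular* if $X_1\cdots X_nf\in L^1$ for all $n\ge0$ and all affine vector fields $X_i$. For example, every multivariate $t$ density is regular.

**Theorem 1.** *Consider decompositions $P=P_1+\cdots+P_K$ in which $P_k$ is $G_k$-invariant.*

**(i)** *If (E) fails, no decomposition with positive continuous densities is unique. If these densities are regular, so are those of some other decomposition.*

**(ii)** *If (E) holds, $P$ has at most one decomposition with regular densities.*

**(iii)** *If (T) holds, $P$ has at most one decomposition of any kind. Moreover, there are nonzero polynomials $\rho_k$ and differential operators $L_k$ with polynomial coefficients, depending only on the groups, such that*
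$$\rho_k(\partial)P_k=L_kP. \tag{1}$$

Both conditions concern pairs, although $K$ is arbitrary. After a Fourier transform, (1) expresses the characteristic function of each component in terms of that of the mixture. The next result shows that (T) is often satisfied.

**Proposition 1.** *The algebra $\mathfrak h(G,G')$ contains a translation in each of the following cases:*

**(i)** *$G$ and $G'$ consist of Euclidean isometries and have no common fixed point;*

**(ii)** *$G=SO(p-r)$ rotates $p-r$ coordinates, where $r\ge1$ and $p\ge2r+2$, and $G'=hGh^{-1}$, for almost every invertible affine map $h$.*

Thus (E) and (T) are equivalent for isometries, and Theorem 1 gives an exact criterion for arbitrary measures in that case. Case (ii) concerns clusters that are unrestricted in $r$ directions.

### 2.2 Mixtures with unknown symmetries

Fix a symmetry group $G\subset SO(p)$, and let $\mathcal G$ be the set of its affine conjugates. Enlarging $G$ without changing its orbits does not change its invariant measures. We therefore assume that $\mathfrak g$ contains every affine vector field that annihilates all $G$-invariant polynomials.

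A *decomposition* of $P$ is now a list $(G_k,P_k)_{k\le K}$ with $G_k\in\mathcal G$, $P_k$ invariant under $G_k$, and $\sum_kP_k=P$. It is *identifiable* if every decomposition of $P$ with at most $K$ terms is a permutation of it. No further condition is placed on the competing decompositions.

A $G_k$-invariant measure is *primitive* if it is not a finite sum of finite signed measures that are invariant under other members of $\mathcal G$.

**Theorem 2.** **(i)** *A decomposition that satisfies (T) and has primitive components is identifiable.*

**(ii)** *For each $G_0\in\mathcal G$, there is a nonnegative $G_0$-invariant function $\varphi\in C_c^\infty$ with the following property. For every $G_0$-invariant finite measure $\nu$, the measure $\nu+\varepsilon\varphi\,dx$ is primitive for all but countably many $\varepsilon>0$.*

Part (ii) says that primitivity is generic, in the spirit of prevalence (Hunt et al., 1992). It does not decide whether a particular law is primitive. We now settle that question for the usual skewed families.

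### 2.3 Mixtures with one direction of skewness

Let $p\ge3$ and $G=SO(p-1)$. Each $G_0\in\mathcal G$ has affine coordinates $x=(w,y)\in\mathbb R^{p-1}\times\mathbb R$ in which it rotates $w$. The line $w=0$ is its *axis*. An invariant density has the form
$$f(x)=F(t,y),\qquad t=\|w\|^2,$$
where $F$ is an arbitrary function of two variables. We call $f$ *composite* if, on $t>0$, the function $F$ is a finite sum of terms
$$y^a\,h\{t+c(y)\}. \tag{2}$$
Here $a\ge0$ is an integer, $c$ is a strictly convex quadratic, and $h$ is a Schwartz distribution in one variable. Each term is a polynomial times an elliptically contoured function.

**Theorem 3.** *Let $p\ge3$ and $G=SO(p-1)$.*

**(i)** *Let $f\in L^1$ be $G_0$-invariant. Suppose that $f=u_1+\cdots+u_m$, where $u_j$ is a Schwartz distribution invariant under $G_j\in\mathcal G\setminus\{G_0\}$. Then $f$ is composite, with a representation in which each $t+c(y)$ is invariant under some $G_j$, $j\ge1$. In particular, $f=0$ if $G_0$ shares an ellipsoid with none of $G_1,\dots,G_m$.*

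**(ii)** *A decomposition that satisfies (E), and whose components have densities that are not composite, is identifiable. Condition (E) holds whenever the axes are pairwise disjoint.*

Neither hypothesis in (ii) can be dropped. For (E), this follows from Theorem 1(i). For the other, let $f_1,\dots,f_4$ be spherical densities with affinely independent centers. Then $(f_1+f_2)+(f_3+f_4)$ and $(f_1+f_3)+(f_2+f_4)$ are different decompositions, each with disjoint axes. An elliptical density is itself composite, which reflects the fact that it has no distinguished axis.

## 3 Clustering via projected CDFs

### 3.1 A procedure that attains the Bayes error

Let $\widehat P_n$ be the empirical measure of $n$ independent observations from $P$. Write $F_{Q,\beta}$ for the CDF of $\beta^Tx$ under $Q$. Following the projection averaging of K-CDFs, define
$$D(Q,Q')=\int_{\mathbb S^{p-1}}\sup_u|F_{Q,\beta}(u)-F_{Q',\beta}(u)|\,d\beta,$$
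where $d\beta$ is the uniform probability measure.

A clustering rule is a measurable map $\eta=(\eta_1,\dots,\eta_K)$ from $\mathbb R^p$ to the probability simplex. Its error for components $\mathbf Q=(Q_1,\dots,Q_K)$ is
$$R(\eta;\mathbf Q)=1-\max_\sigma\sum_k\int\eta_{\sigma(k)}\,dQ_k,$$
where $\sigma$ ranges over permutations. The Bayes error of the true components $\mathbf P$ is $R^*=\inf_\eta R(\eta;\mathbf P)$.

---

**Algorithm 1** Minimax clustering over a band of projected CDFs

1: Given $K$ and $\alpha\in(0,1)$, set $\lambda_n=\{\log(3/\alpha)/n\}^{1/2}$;

2: Let $\mathcal C_n$ contain all $\mathbf Q$ such that each $Q_k\ge0$ is invariant under some $G'_k\in\mathcal G$, the sum $Q=\sum_kQ_k$ is a probability measure, and $D(Q,\widehat P_n)\le\lambda_n$;

3: Set $\overline R(\eta)=\sup_{\mathbf Q\in\mathcal C_n}R(\eta;\mathbf Q)$, with $\overline R=1$ if $\mathcal C_n$ is empty;

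4: Output a continuous rule $\widehat\eta$ that minimizes $\overline R$ over continuous rules to within $1/n$, together with $\overline R(\widehat\eta)$.

---

**Theorem 4.** *Let $(G_k,P_k)_{k\le K}$ be a decomposition of $P$.*

**(i)** *For every $n$, we have $R(\widehat\eta;\mathbf P)\le\overline R(\widehat\eta)$ with probability at least $1-\alpha$.*

*Assume further that the decomposition is identifiable and that $P$ gives no mass to hyperplanes.*

**(ii)** *With $\alpha=n^{-2}$, both $R(\widehat\eta;\mathbf P)$ and $\overline R(\widehat\eta)$ converge to $R^*$ almost surely.*

**(iii)** *If (T) holds and $\alpha$ is fixed, then the groups of every member of $\mathcal C_n$ can be labeled so that $G'_k=h_kG_kh_k^{-1}$ with $\|h_k-\mathrm{id}\|=O_P(n^{-1/2})$, uniformly over $\mathcal C_n$.*

The procedure has no bandwidth or kernel, and the components may overlap heavily. Part (iii) gives the parametric rate for centers, axes and orbit shapes, even though the remaining part of each component is unrestricted.

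### 3.2 Related works

Holzmann et al. (2006) proved identifiability of elliptical mixtures under conditions on the generators. Browne and McNicholas (2015) and Murray et al. (2017) treat parametric skewed families. The semiparametric models of Teng et al. (2026) and Feng and Zhuang (2026) leave an elliptical generator unspecified, but the generator and the scatter matrix are common to all clusters. For translates of one unknown symmetric law on the line, Bordes et al. (2006) and Hunter et al. (2007) give conditions for two or three components.

Other nonparametric results rely on conditionally independent coordinates (Hall and Zhou, 2003; Allman et al., 2009), grouped observations (Vandermeulen and Scott, 2019), or separation (Aragam et al., 2020). To our knowledge, none of these results covers overlapping skewed components with unknown, component-specific forms.

Our proofs use several known ideas. Eliminating unknown functions by differentiation goes back to Abel and is standard in web geometry (Pereira and Pirio, 2015). The reduction to pairs of groups rests on a theorem of Kac (1985) and Fernando (1990), recalled in Lemma A.1. Optimizing over a distribution-free confidence band follows Donoho (1988).

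## 4 Examples

Let $p\ge3$. We show in Section C that the following densities are not composite. By Theorem 3, any finite mixture of their affine images with pairwise disjoint axes is identifiable within the whole model of Section 2.3. Different components may come from different examples.

**Example 1.** *Let $(w,y,v)\in\mathbb R^{p+1}$ have any spherical density $g(t+y^2+v^2)$. Observe $(w,y)$ given $v\le\gamma y+\delta$, where $\gamma\ne0$ and this event has probability strictly between 0 and 1. Then*
$$F(t,y)\propto\int_{-\infty}^{\gamma y+\delta}g(t+y^2+v^2)\,dv.$$

These are the skew-elliptical laws (Branco and Dey, 2001; Azzalini and Capitanio, 2003) and their extended versions. They include the skew-normal and skew-$t$ laws.

**Example 2.** *Let $F(t,y)=g(t+y^2)\pi(y)$, with $g$ locally integrable on $(0,\infty)$ and $\pi$ locally integrable on $\mathbb R$. Assume that $\pi$ is not a polynomial, and that $g$ satisfies no nontrivial homogeneous linear differential equation with constant coefficients on any half-line.*

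This includes every normal mean-variance law $\mu+Wb+W^{1/2}Z$, where $b\ne0$, $Z$ is a nondegenerate centered Gaussian vector, and $W>0$ is independent of $Z$ with infinite support. The skewed generalized hyperbolic, variance-gamma and Laplace laws are special cases.

**Example 3.** *Let $f$ be the uniform density on a solid torus of revolution in $\mathbb R^3$.*

Thus the model also contains interlocking rings, which are not linearly separable.

## 5 Discussion

We have shown that a continuous symmetry can replace a parametric model in mixture-based clustering. The resulting clusters may be skewed, heavy-tailed, overlapping or linearly nonseparable, and projected CDFs suffice to recover their Bayes rule.

Two questions remain open. First, we do not know whether regularity can be removed from Theorem 1(ii) for all groups. We have removed it under (T), and for densities with one skewness direction. Second, Algorithm 1 is an infinite-dimensional optimization. We make no claim about its computational cost or the rate at which its error approaches $R^*$.

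## Supplementary material

### A. Proofs of Theorem 1 and Proposition 1

Modules are over $\mathbb C$. Let $\mathcal W$ be the algebra of differential operators with polynomial coefficients, and let $\mathcal U$ be the unital subalgebra generated by affine vector fields. An operator acts *locally finitely* if every vector lies in a finite-dimensional invariant subspace.

If $\mathfrak gv=0$, then $\mathfrak g$ acts locally finitely on $\mathcal Wv$ and on $\mathcal Uv$. Indeed, $XLv=[X,L]v$ for $X\in\mathfrak g$, and $[X,\cdot]$ does not increase the total degree in $(x,\partial)$. We write $e_j$ for the class of $1$ in $\mathcal W/\mathcal W\mathfrak g_j$. If $Le_j=0$, then $L$ annihilates every $G_j$-invariant distribution.

**Lemma A.1.** *(Kac, 1985; Fernando, 1990) Suppose that a finite-dimensional Lie algebra $\mathfrak h$ is generated by elements that act locally finitely on an $\mathfrak h$-module. Then every vector lies in a finite-dimensional submodule.*

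*Proof.* Let $X,Y$ act locally finitely. Then $e^{\tau X}$ is defined on the module, and comparing Taylor series gives $e^{\tau X}Ye^{-\tau X}=e^{\tau\,\mathrm{ad}X}Y$. This element also acts locally finitely. Differentiating at $\tau=0$ shows that the span of the locally finite elements is closed under brackets. Hence $\mathfrak h$ has a basis of such elements, and the Poincaré–Birkhoff–Witt theorem completes the proof. ∎

**Lemma A.2.** *Let $\mathcal R$ be $\mathcal U$ or $\mathcal W$. For $0\le j\le m$, let $v_j$ belong to an $\mathcal R$-module on which $\mathfrak g_j$ acts locally finitely. Suppose that $Lv_1=\cdots=Lv_m=0$ implies $Lv_0=0$, for $L\in\mathcal R$. Then there are submodules*
$$0=M_0\subset M_1\subset\cdots\subset M_m=\mathcal Rv_0$$
*such that every element of $M_j/M_{j-1}$ lies in a finite-dimensional $\mathfrak h(G_0,G_j)$-submodule.*

*If each $\mathfrak h(G_0,G_j)$ contains a translation, then $v_0$ is annihilated by a product of factors $\partial_a-\lambda$ with $a\in\mathbb R^p\setminus\{0\}$ and $\lambda\in\mathbb C$.*

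*Proof.* Let $I_j$ be the left ideal of all $L$ with $Lv_i=0$ for $i>j$, and put $M_j=I_jv_0$. The map $Lv_j\mapsto Lv_0$ is a well-defined homomorphism from $I_jv_j$ onto $M_j/M_{j-1}$. Thus both $\mathfrak g_j$ and $\mathfrak g_0$ act locally finitely on this quotient, and Lemma A.1 applies.

For the last claim, let $\partial_{a_j}\in\mathfrak h(G_0,G_j)$. Every element of $M_j$ is mapped into $M_{j-1}$ by some monic polynomial in $\partial_{a_j}$. Apply this for $j=m,\dots,1$. ∎

The hypothesis holds when $v_0=v_1+\cdots+v_m$. It also does not depend on the order of $v_1,\dots,v_m$, which will matter in Section C.

**Lemma A.3.** *Let $u$ be $\nu$ or $Z\nu$, where $\nu$ is a finite signed measure and $Z$ is an affine vector field. If a product of factors $\partial_a-\lambda$ as above annihilates $u$, then $u=0$.*

*Proof.* Consider the distributions $u$ such that $(u*\chi)/(1+\|x\|)\in L^1$ for every $\chi\in C_c^\infty$. This space is closed under differentiation and contains the products of $\nu$ with affine functions. It therefore contains $Z\nu$.

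Suppose that $(\partial_a-\lambda)u=0$ for some $u$ in this space. Then $v=u*\chi$ satisfies $v(x+\tau a)=e^{\lambda\tau}v(x)$. Since $\int_{\mathbb R}|e^{\lambda\tau}|(1+|\tau|)^{-1}d\tau=\infty$, Fubini's theorem gives $v=0$. Thus each factor is injective on the space. ∎

**Lemma A.4.** *(Convergence of types; Billingsley, 1966) Let finite measures $Q_n$ converge weakly to $Q\ne0$, which gives no mass to hyperplanes. Let $\Gamma_n$ be a group of affine maps preserving $Q_n$. Then, for large $n$, there are affine maps $s_n$ with $s_n^{-1}\Gamma_ns_n\subset O(p)$, such that $s_n$ and $s_n^{-1}$ are bounded.*

*Proof.* Suppose that $g_n\in\Gamma_n$ and $\|g_n\|\to\infty$ along a subsequence. We may assume that $g_n/\|g_n\|$ tends to a nonzero affine map $g$. Since the measures $g_nQ_n=Q_n$ are tight, $g=0$ holds $Q$-almost everywhere, a contradiction. So the groups are uniformly bounded for large $n$. Averaging over their compact closures gives bounded fixed points, and invariant inner products that are bounded above and below. ∎

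**Proof of Theorem 1.** (i) Suppose that $G_1$ and $G_2$ preserve an ellipsoid, and hence its quadratic function $q$. Take a nonzero $\chi\ge0$ in $C_c^\infty(0,\infty)$, and transfer a small multiple of $\chi(q)$ from the first density to the second.

(ii) Let $v_k$ be the differences between the densities of two decompositions, so that $\sum_kv_k=0$. Suppose that $v_k\ne0$. Apply Lemma A.2 with $\mathcal R=\mathcal U$ and with $v_k$ in the role of $v_0$. The first nonzero module in the chain contains a nonzero finite-dimensional space $E$ that is invariant under $\mathfrak h(G_k,G_l)$ for some $l\ne k$. By regularity, $E\subset L^1$.

Integrating the vector fields shows that $G_k$ and $G_l$ preserve $E$, on which they act as $L^1$ isometries. Hence
$$x\mapsto\sup\{|u(x)|:u\in E,\ \|u\|_1\le1\}$$
is a nonzero integrable function invariant under both groups. Lemma A.4, applied to a constant sequence, gives a common ellipsoid. This contradicts (E).

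(iii) Let $I=\bigcap_{j\ne k}\mathcal W\mathfrak g_j$. Apply Lemma A.2 to the elements $e_j$, $j\ne k$, with $v_0$ the class of $1$ in $\mathcal W/(\mathcal W\mathfrak g_k+I)$. We obtain a product $\rho_k(\partial)$ of factors $\partial_a-\lambda$ such that $\rho_k(\partial)=L_k+L'$, with $L_k\in I$ and $L'\in\mathcal W\mathfrak g_k$. Then $L_kP=L_kP_k=\rho_k(\partial)P_k$. Uniqueness follows from Lemma A.3. ∎

**Proof of Proposition 1.** Write $\mathfrak h=\mathfrak h(G,G')$.

(i) If $\mathfrak h$ contains no translation, taking linear parts embeds it in $\mathfrak{so}(p)$. It is then the sum of its center and a compact semisimple ideal. By Weyl's theorem, this ideal generates a compact group, whose fixed points form a nonempty affine subspace. Both $G$ and $G'$ preserve this subspace and commute on it. They therefore generate a compact group there and have a common fixed point.

(ii) Put $d=p-r\ge3$. Write the $w$-component of $X\in\mathfrak g'$ as $Aw+b(y)$, with $w\in\mathbb R^d$ and $y\in\mathbb R^r$. Consider two properties:

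1. For some $X$, the traceless symmetric part of $A$ is nonzero.
2. As $X$ varies, the entries of $b$ span all affine functions of $y$.

The first holds when $h$ stretches $w_1$. The second holds when $G'$ rotates $d$ coordinates that include $w_1,w_2-1,y_1,\dots,y_r$. Both are algebraic rank conditions, so both hold for almost every $h$.

Decomposing $\mathfrak h$ under $\mathfrak{so}(d)$, property 1 gives $\mathfrak{sl}(d)\subset\mathfrak h$. The standard representation of $\mathfrak{sl}(d)$ is inequivalent to its dual, so the fields $b(y)\cdot\nabla_w$ form one isotypic component of the affine fields. Thus $\mathfrak h$ contains $b_i(y)\partial_{w_1}$ for every entry $b_i$ that occurs. By property 2, it contains $\partial_{w_1}$. ∎

### B. Proof of Theorem 2

(i) Let $(G'_l,P'_l)$ be a decomposition with at most $K$ terms. If $G_k$ is not among the $G'_l$, then $P_k=\sum_lP'_l-\sum_{i\ne k}P_i$ contradicts primitivity. Since the $G_k$ are distinct, the two lists of groups agree up to order. Theorem 1(iii) now applies.

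(ii) We may take $G_0=G$. Let $\theta_1,\theta_2,\dots$ span the invariant polynomials and be positive on the unit ball. Choose smooth radial functions $\chi_i\ge0$ with disjoint supports in that ball, each equal to 1 on an open set. Put $\varphi=\sum_ic_i\theta_i\chi_i$, with $c_i>0$ small enough to make $\varphi$ smooth.

Let $J\subset\mathcal W$ consist of the operators that annihilate all invariant polynomials. If $L\varphi=0$, then each polynomial $L\theta_i$ vanishes on an open set, so $L\in J$. Conversely, $L\in J$ annihilates every invariant distribution. Indeed, for a test function $\chi$ and the formal transpose $L^T$, the $G$-average of $L^T\chi$ is orthogonal to all polynomials and is therefore zero.

We claim that an invariant measure that is not primitive is annihilated by some $L\notin J$. Write it as $\nu_1+\cdots+\nu_m$, where $\nu_j$ is invariant under $G_j\ne G$. The groups have equal dimension, so we can choose $X_j\in\mathfrak g_j\setminus\mathfrak g$. By local finiteness, we can successively choose monic polynomials $\rho_j$ such that
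$$L=\rho_m(X_m)\cdots\rho_1(X_1)$$
annihilates every $\nu_j$.

By our convention on $G$, each $X_j$ annihilates only a proper subspace of the invariant polynomials. Hence some invariant polynomial $\theta$ has $X_j\theta\not\equiv0$ for all $j$. If $N$ is the order of $L$, then $\theta^{N-n}L(\theta^n)$ is a polynomial in $n$ with leading coefficient $\prod_j(X_j\theta)^{\deg\rho_j}$. Thus $L\notin J$, as claimed.

The space $\mathcal W/J$ is a countable union of finite-dimensional subspaces. On each of them, $L\mapsto L\varphi$ is injective, so $L\mapsto L\nu+\varepsilon L\varphi$ is injective for all but finitely many $\varepsilon$. Together with the claim, this proves (ii). ∎

### C. Proofs of Theorem 3 and the examples

Let $\Omega=\{(t,y):t>0\}$ and $\omega=\partial_t$. Let $\mathcal A$ be the algebra generated by $y$, $\partial_y$ and the central element $\omega$. Put $\mathcal V=\mathrm{span}_{\mathbb C}\{\partial_y,y\omega,\omega\}$. For a real polynomial $c$ of degree at most two, define
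$$V_c=\partial_y-c'(y)\omega\in\mathcal V.$$
In the coordinates $(s,y)$ with $s=t+c(y)$, we have $V_c=\partial_y$ and $\omega=\partial_s$.

For nonzero $V\in\mathcal V$, an element is *$V$-torsion* if a power of $V$ annihilates it. Since $[V,\cdot]$ is locally nilpotent on $\mathcal A$, these elements form a submodule $T_V$ of any $\mathcal A$-module. In particular, a finite sum of torsion elements is annihilated by a product of powers of the corresponding operators.

**Lemma C.1.** *Let $V,V'\in\mathcal V$ be linearly independent. A module on which $\omega$ is injective, and which is both $V$-torsion and $V'$-torsion, is zero. Consequently, whenever $\omega$ is injective, the submodules $T_V$ for nonproportional $V$ form a direct sum.*

*Proof.* Write $[V,V']=\kappa\omega$. If $\kappa=0$, then $\omega$ is a linear combination of the commuting operators $V$ and $V'$, and so is locally nilpotent. If $\kappa\ne0$, take $u\ne0$ with $Vu=0$. For large $n$, we get $0=V^nV'^nu=n!\kappa^n\omega^nu$. In both cases, the module must be zero.

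The intersection of $T_V$ with a finite sum of other torsion submodules has a filtration whose factors are torsion for two independent operators. The argument above, applied after inverting $\omega$, shows that it vanishes. ∎

**Proof of Theorem 3(i).** Use the coordinates of $G_0$, and put $d=p-1$ and $z=w_1+iw_2$. Since $d\ge2$, the function $F$ is integrable on $\{t>\varepsilon\}$ for every $\varepsilon>0$.

*Step 1: one operator for each group.* Fix $j$, and let $\mathfrak h$ be the complexification of $\mathfrak h(G_0,G_j)$. We find $N_j\in\mathfrak h$, nilpotent on every finite-dimensional $\mathfrak h$-module, such that
$$N_j\{z^n\Phi(t,y)\}=z^{n+e}\,V_j\Phi(t,y) \tag{3}$$
for all $n$ and $\Phi$ and a fixed integer $e\ge0$. Here $V_j$ will be either $b(y)\omega$, with $b\ne0$ a complex affine function, or some $V_c$. If $c$ is strictly convex, then $G_j$ will preserve $t+c(y)$.

As an $\mathfrak{so}(d)$-module, the affine fields are the direct sum of:

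- $\mathfrak{so}(d)$ itself;
- the traceless symmetric linear fields in $w$;
- three copies of the vector representation, spanned by $\partial_{w_i}$, $y\partial_{w_i}$ and $w_i\partial_y$;
- the invariant fields $w\cdot\nabla_w$, $\partial_y$ and $y\partial_y$.

The algebra $\mathfrak h$ contains the first summand and splits along the others. It cannot lie in the sum of the first and last. A real field in that sum with bounded flow belongs to $\mathfrak{so}(d)$, which would give $G_j=G_0$.

If $\mathfrak h$ meets the second summand, it contains $z\partial_{\bar z}$, and (3) holds with $V_j=\omega$. Otherwise it contains a nonzero field
$$N=b(y)\partial_{\bar z}+az\partial_y,$$
with $a\in\mathbb C$ and $b$ affine. These statements use irreducibility when $d\ge3$, and the weight decomposition with complex conjugation when $d=2$. Since $\partial_{\bar z}t=z$, the field $N$ satisfies (3) with $V_j=a\partial_y+b\omega$.

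Both $z\partial_{\bar z}$ and $N$ are eigenvectors, with nonzero eigenvalue, for the bracket with $z\partial_z-\bar z\partial_{\bar z}\in\mathfrak h$. They are therefore nilpotent on finite-dimensional modules.

If some such $N$ has $a=0$, we are done. Otherwise $N$ is unique up to a scalar, and we take $a=1$ and $b=b_0+b_1y$. There are two cases.

Suppose first that $b$ is real. Then $V_j=V_c$ with $c'=-b$. If $c$ is strictly convex, then $\mathfrak{so}(d)$ and the real part of $N$ generate the algebra $\mathfrak{so}(p)$ of rotations preserving $t+c(y)$. Modulo this algebra, the divergence-free affine fields form two inequivalent irreducible modules, the traceless symmetric fields and the translations. These contain $z\partial_{\bar z}$ and $\partial_{\bar z}$, respectively, and both have been excluded from $\mathfrak h$. Thus $\mathfrak h$ is the complexification of $\mathfrak{so}(p)$, and $G_j$ preserves $t+c(y)$.

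Suppose next that $b$ is not real. Direct calculation gives
$$Y=[N,\bar N]=(b-\bar b)\partial_y+\bar b_1z\partial_z-b_1\bar z\partial_{\bar z},$$
$$[Y,N]=b_1(2b-\bar b)\partial_{\bar z}+(2\bar b_1-b_1)z\partial_y.$$
Uniqueness of $N$ implies $b_1(2b-\bar b)=(2\bar b_1-b_1)b$. The coefficient of $y$ shows that $b_1$ is real. Then $b_1(b-\bar b)=0$, so $b_1=0$. Hence $Y$ is a nonzero multiple of $\partial_y$, and $N,\bar N,Y$ span a Heisenberg algebra. By Lie's theorem, the commutator $Y$ is nilpotent on finite-dimensional modules. We take $N_j=V_j=\partial_y$, which is $V_c$ with $c=0$.

*Step 2: splitting $F$.* For any ordering of $u_1,\dots,u_m$, Lemma A.2 gives a chain $(M_j)$ in $\mathcal Wf$. Let $M_j^\flat$ consist of the distributions $\Phi$ on $\Omega$ such that, for some $n$, $z^n\Phi(t,y)$ agrees on $\{w\ne0\}$ with an element of $M_j$.

Since $M_j$ is stable under $z$, $y$, $\partial_y$ and $\partial_{\bar z}$, the space $M_j^\flat$ is an $\mathcal A$-module. We have $M_0^\flat=0$ and $F\in M_m^\flat$. By (3), $M_j^\flat/M_{j-1}^\flat$ is $V_j$-torsion.

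Invert $\omega$, and put $M=(\mathcal Wf)^\flat[\omega^{-1}]$. All modules in this paragraph are over $\mathcal A[\omega^{-1}]$. Let $V$ range over the $V_j$ up to proportionality. Placing the indices belonging to $V$ first shows that $M/T_V$ has a finite filtration whose factors are torsion for the other operators. If $M/\sum_VT_V$ were nonzero, it would contain a nonzero $V$-torsion submodule for some $V$. This is a subquotient of $M/T_V$, so it has a nonzero submodule that is also torsion for another operator. That contradicts Lemma C.1.

Thus $M=\sum_VT_V$. Clearing denominators gives
$$\omega^\ell F=\sum_VF_V,\qquad V^nF_V=0, \tag{4}$$
for some integers $\ell,n$ and distributions $F_V$ on $\Omega$. We may multiply (4) by further powers of $\omega$ at any time.

*Step 3: removing the terms with $V=b(y)\omega$.* After increasing $\ell$, these terms satisfy $b^nF_V=0$. Each is zero or is supported on a line $y=y_0$, and the lines are distinct.

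Integrate (4) against a test function of $t$. The left side becomes an integrable function of $y$. A term with $V=V_c$ is locally of the form $\sum_ay^ah_a\{t+c(y)\}$, so it becomes smooth. The remaining terms become distributions supported at distinct points, and must vanish.

*Step 4: removing the terms with $V=V_c$ and $c''\le0$.* Choose a product $L$ of powers of the other operators that annihilates all other terms of (4). Then
$$LF_V=L\omega^\ell F. \tag{5}$$
In the coordinates $(s,y)$ of $V_c$, each factor of $L$ is $\partial_y+b_i(y)\partial_s$, with $b_i$ a nonzero affine function. Let $\kappa$ be the number of factors with $b_i$ nonconstant.

Replace $y$ by $y+\tau$ in the coefficients of $L$, and divide by $\tau^\kappa$. As $|\tau|\to\infty$, we obtain a constant-coefficient operator $L_\infty$. On distributions of $s$ alone, it acts as a nonzero multiple of $\partial_s^{n'}$, where $n'$ is the order of $L$.

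Fix $(s_0,y_0)\in\Omega$. By concavity, $c(y)\le c(y_0)$ on one side of $y_0$, say for $y\ge y_0$; the other case is symmetric. For small $\delta>0$, the half-strip $\{|s-s_0|<\delta,\ y>y_0-\delta\}$ lies in some set $\{t>\varepsilon\}$. On this half-strip,
$$F_V=\sum_{a\le A}y^ah_a(s),\qquad A<n,$$
and the translates $F(s,y+\tau)$ tend to zero in $L^1$ as $\tau\to\infty$.

Translate (5) by $\tau$, divide by $\tau^{\kappa+A}$, and let $\tau\to\infty$. We get $L_\infty h_A=0$, so $\omega^{n'}h_A=0$. Multiplying (5) by $\omega^{n'}$ thus lowers $A$. Repeating at most $n$ times gives $\omega^{nn'}F_V=0$ on the half-strip. The exponent does not depend on the point, so this term can be removed from (4).

*Step 5: integration.* The remaining terms have $V=V_c$ with $c$ strictly convex. Each set $\{y:c(y)<s\}$ is an interval, so $F_V=\sum_ay^ah_a(s)$ on all of $\Omega$. Taking $\ell$-fold primitives of the $h_a$, we obtain
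$$F=F_0+\sum_{i<\ell}t^ik_i(y),$$
where $F_0$ is a sum of terms (2).

Let $L$ be a product of powers of the remaining $V_c$ with $LF_0=0$. Then $LF$ is a polynomial in $t$. Its translates in $t$ tend to zero, because those of $F$ do and $L$ commutes with them. Hence $L\sum_it^ik_i=0$.

If no $V_c$ remains, then $L=1$ and $F=0$. Otherwise $L$ is a power of $\partial_y$ plus terms containing $\omega$. Descending induction on $i$ shows that every $k_i$ is a polynomial. A polynomial in $(t,y)$ is a sum of terms (2) for any one of the remaining $c$. By Step 1, each remaining $t+c(y)$ is invariant under some $G_j$. ∎

**Proof of Theorem 3(ii).** By (i), the components are primitive. As in Section B, any competing decomposition has the same groups. Its components are bounded above by $P$, so they have densities. Applying (i) to the differences of the densities shows that these vanish. Finally, the center of a common ellipsoid lies on both axes. ∎

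**Proof for Example 1.** Put $V=\partial_y-2y\omega$ and $c_*(y)=y^2+(\gamma y+\delta)^2$. Up to a nonzero constant, $VF=g(t+c_*)$. Suppose that $F$ is composite, and let $F_*=\sum_ay^ah_a(t+c_*)$ collect its terms with $c'=c_*'$. By Lemma C.1, applied after inverting $\omega$, a power of $\omega$ annihilates $VF_*-VF$. Also,
$$V\{y^ah_a\}=ay^{a-1}h_a+2\gamma(\gamma y+\delta)y^ah_a'.$$
Comparing positive powers of $y$ from the top down shows that all $h_a$ are polynomials. The constant term then shows that $g$ is a polynomial on $(\min c_*,\infty)$, and integrability forces it to vanish there. But $\min c_*$ is the squared distance from the origin to the hyperplane $v=\gamma y+\delta$. The selection event would then have probability 0 or 1. ∎

**Proof for Example 2.** A composite $F$ is annihilated by a product of operators $V_c$. With $s=t+y^2$, this product is $\partial_y^n+\sum_{i\ge1}L_i\partial_s^i$, where the $L_i$ act on $y$ alone. On $\{|y|<B,\ s>B^2\}$, we obtain
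$$g\,\pi^{(n)}+\sum_{i\ge1}g^{(i)}L_i\pi=0.$$
The derivatives of $g$ are linearly independent on $(B^2,\infty)$. Thus $\pi^{(n)}=0$ on $(-B,B)$ for every $B$, a contradiction.

For a normal mean-variance law in standardized coordinates, $\pi(y)=e^{\gamma y}$ with $\gamma\ne0$, and
$$g(s)\propto\mathbb E\{W^{-p/2}e^{-\gamma^2W/2}e^{-s/(2W)}\}.$$
Suppose that $\rho(\partial_s)g=0$ on a half-line. Uniqueness of Laplace transforms gives $\rho\{-1/(2W)\}=0$ almost surely. Since $W$ has infinite support, $\rho=0$. ∎

**Proof for Example 3.** If $F$ is composite, then $\int F(t,y)\chi(t)\,dt$ is smooth in $y$ for every $\chi\in C_c^\infty(0,\infty)$. For a torus with tube radius $r$, a suitable $\chi$ makes this integral proportional to $(r^2-y^2)_+^{1/2}$, which is not smooth. ∎

### D. Proof of Theorem 4

We first note that, for $\psi\in C_c^\infty$ and probability measures $Q,Q'$,
$$\Big|\int\psi\,d(Q-Q')\Big|\le C_\psi D(Q,Q'). \tag{6}$$
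Fourier inversion in polar coordinates gives $\psi(x)=\int\psi_\beta(\beta^Tx)\,d\beta$, where $\widehat{\psi_\beta}(r)$ is a constant multiple of $|r|^{p-1}\widehat\psi(r\beta)$. The functions $r|r|^{p-1}\widehat\psi(r\beta)$ are bounded in $H^1(\mathbb R)$, so $\sup_\beta\|\psi_\beta'\|_1<\infty$. Integration by parts gives (6).

(i) The Kolmogorov distance $\Delta$ between any CDF and its empirical version satisfies $\Pr(\Delta>u)\le2e^{-2nu^2}$ (Massart, 1990). Hence $\mathbb Ee^{n\Delta^2}\le3$. Jensen's and Markov's inequalities give
$$\Pr\{D(P,\widehat P_n)>u\}\le3e^{-nu^2}. \tag{7}$$
Thus $\mathbf P\in\mathcal C_n$ with probability at least $1-\alpha$.

(ii) Consider any sequence $(G_k^{(n)},Q_k^{(n)})_{k\le K}$ of invariant components whose sums $Q^{(n)}$ are probability measures with $D(Q^{(n)},P)\to0$. By (6), $Q^{(n)}\to P$ weakly. Along a subsequence, $Q_k^{(n)}\to Q_k$ weakly, with $\sum_kQ_k=P$.

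If $Q_k\ne0$, Lemma A.4 conjugates $G_k^{(n)}$ into $O(p)$ by maps that are bounded together with their inverses. Linearly conjugate subgroups of $O(p)$ are orthogonally conjugate, by the polar decomposition. So, along a further subsequence, $G_k^{(n)}=s_nGs_n^{-1}$ with $s_n\to s$ invertible, and $Q_k$ is invariant under $sGs^{-1}$.

Identifiability now shows that no $Q_k$ is zero and that, after relabeling,
$$Q_k^{(n)}\to P_k,\qquad G_k^{(n)}=h_{k,n}G_kh_{k,n}^{-1},\qquad h_{k,n}\to\mathrm{id}. \tag{8}$$

Let $\alpha=n^{-2}$. By (7) and the Borel–Cantelli lemma, almost surely $\mathbf P\in\mathcal C_n$ for all large $n$. All members of $\mathcal C_n$ then have $D(Q,P)\le2\lambda_n\to0$. By (8), $\overline R(\eta)\to R(\eta;\mathbf P)$ for every continuous $\eta$. Moreover,
$$R^*\le R(\widehat\eta;\mathbf P)\le\overline R(\widehat\eta)\le\overline R(\eta)+1/n.$$
Continuous rules are dense among all rules in $L^1(P)$, which proves (ii).

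(iii) Let $\mathfrak n_k$ be the normalizer of $\mathfrak g_k$ among the affine fields, and let $\mathfrak m_k$ be a $G_k$-invariant complement. Let $I$ consist of all $L\in\mathcal W$ that annihilate $e_j$, $Ze_j$ and $ZZ'e_j$ for all $j\ne k$ and all affine fields $Z,Z'$. Consider the test functions
$$\psi=(LX)^T\chi,\qquad L\in I,\quad X\in\mathfrak g_k,\quad\chi\in C_c^\infty.$$
For every $G_j$-invariant finite measure $\nu$, they satisfy
$$\int\psi\,d\nu=0\ \text{ for all }j,\qquad\int Z\psi\,d\nu=0\ \text{ for }j\ne k\text{ and all affine }Z. \tag{9}$$

We claim that if $Y\in\mathfrak m_k$ and $\int Y\psi\,dP_k=0$ for all these $\psi$, then $Y=0$. The assumption says that $I$ annihilates $XYP_k=[X,Y]P_k$ for every $X\in\mathfrak g_k$. Apply Lemma A.2, taking for $v_j$ the tuple formed by $e_j$ and its first and second derivatives along a basis of affine fields. By (T) and Lemma A.3, $[X,Y]P_k=0$.

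Since $[X,Y]$ is divergence-free, its flow preserves $P_k$. So $P_k$ is invariant under every conjugate of $G_k$ by this flow. Identifiability forces these conjugates to equal $G_k$, and hence $[X,Y]\in\mathfrak n_k\cap\mathfrak m_k=\{0\}$. Thus $Y$ commutes with $\mathfrak g_k$ and itself lies in $\mathfrak n_k\cap\mathfrak m_k$. This proves the claim. It follows that finitely many $\psi$ make the map $Y\mapsto(\int Y\psi\,dP_k)_\psi$ injective on $\mathfrak m_k$.

Now take a sequence satisfying (8). After multiplying by an element of the normalizer, we may write $h_{j,n}=\exp Y_{j,n}$, with $Y_{j,n}\in\mathfrak m_j$ and $\epsilon_n=\max_j\|Y_{j,n}\|\to0$. The measure $\widetilde Q_j^{(n)}=h_{j,n}^{-1}Q_j^{(n)}$ is $G_j$-invariant and tends to $P_j$. Taylor's formula and (9) give
$$\int\psi\,d(Q^{(n)}-P)=\sum_j\int\psi\circ h_{j,n}\,d\widetilde Q_j^{(n)}=\int Y_{k,n}\psi\,dP_k+o(\epsilon_n).$$
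Using the claim for every $k$, together with (6), we get $\epsilon_n\le C\,D(Q^{(n)},P)$ for large $n$, where $C$ depends only on the true decomposition.

Every sequence with $D(Q^{(n)},P)\to0$ has a subsequence satisfying (8). The bound therefore holds for all components whose sum is close enough to $P$. On $\mathcal C_n$, we have $D(Q,P)\le\lambda_n+D(\widehat P_n,P)=O_P(n^{-1/2})$ by (7). ∎
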